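# Local Causal Discovery in Linear non-Gaussian Cyclic Models with Arbitrary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal question often concerns one target in a large system that has both feedback and unmeasured parts. For linear non-Gaussian models in which every variable is observed, Dai et al. (2024) showed that the Markov blanket of the target reveals as much about its local structure as the whole system does. We remove the assumption that every variable is observed. Latent variables may have observed parents, cause one another, and lie on overlapping cycles. Under rank faithfulness, the blanket still determines the weighted edges into the target and its children across the global equivalence class. Confounding can make the blanket as large as the system, so we also show that far less is needed: the observed variables within distance three of the target suffice. Distance two does not suffice for any method. The proof is constructive and gives a procedure that uses a single marginal distribution.

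## 1 INTRODUCTION

Local causal discovery asks for the causes and effects of one variable without reconstructing the graph around all the others. Its basic question is which variables must be examined so that nothing about the target is lost. The customary starting point is the Markov blanket (Margaritis and Thrun, 1999; Gao and Ji, 2015). For linear non-Gaussian (LiNG) models with cycles, Dai et al. (2024, Theorem 3) showed that one can also stop there. The marginal distribution of the target and its blanket determines the weighted edges into the target and its children, in every model equivalent to the true one.

That theorem assumes that the full system has no latent variables. Constraint-based local methods allow them (Xie et al., 2024), most recently together with cycles (Li et al., 2026). These methods return partially oriented edges among observed variables. Li et al. also show that one blanket is not enough for their purpose, and their search continues through further blankets. Even the first blanket can be large, since it contains everything joined to the target by a chain of confounders.

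Non-Gaussianity reveals more about latent variables, but the results known to us start from the distribution of all observed variables. This applies to work on acyclic structure (Hoyer et al., 2008; Salehkaleybar et al., 2020; Adams et al., 2021) and on individual effects (Tramontano et al., 2024; Boushehrian et al., 2026). Chen et al. (2021) run overcomplete independent component analysis (OICA) on small cliques, but only after a global search in an acyclic model. The most general result is due to Dai et al. (2026). They characterize equivalence for arbitrary latent structure and cycles, and recover the class from OICA on all observed variables.

**Contributions.** We prove that local discovery matches global discovery in the setting of Dai et al. (2026), edge weights included (Theorem 2). This improves the theorem of Dai et al. (2024) in two ways. First, it holds with arbitrary latent variables. Second, the blanket can be replaced by any member of a family of sets that we call *screens*. If each observed variable has at most $\Delta$ neighbors in the latent projection, some screen has at most $\Delta^3+1$ members, even when the blanket is the entire system. The ball of radius three is always a screen, and this radius is optimal. All results concern identification from exact distributions.

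## 2 PROBLEM SETUP

### 2.1 Notation, Assumptions, and the Goal

Let $\mathcal G$ be a directed graph without self-loops on $V=O\sqcup L$, where $O$ is observed and $L$ is latent. A LiNG model on $\mathcal G$ is

$$X=BX+E,\qquad Q:=I-B\ \text{ invertible},$$

where $B_{j,i}\ne0$ exactly when $i\to j$. The entries of $E$, called *sources*, are independent and non-Gaussian. Constants count as Gaussian. For $S\subseteq O$ we have $X_S=A_SE$, with *mixing matrix* $A_S:=(Q^{-1})_{S,:}$.

Write $q_v$ for column $v$ of $Q$ and $N(v)$ for its support, which consists of $v$ and its children. Write $\mathbb R^Y$ for the vectors supported in $Y$, and $e_i$ for a unit vector. For a matrix $M$, let $\nu(M)$ be the largest number of nonzero entries lying in distinct rows and distinct columns.

Fix a target $T\in O$. We call a model *regular* if it has the following three properties.

- **(A1) Irreducibility.** $A_O$ has no zero column and no two proportional columns.
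- **(A2) Rank faithfulness.** $\operatorname{rank}Q_{Y,Z}=\nu(Q_{Y,Z})$ for all $Y\subseteq V$ and all $L\subseteq Z\subseteq V$.
- **(A3) Solvability.** The principal submatrix of $Q$ on $V\setminus N(T)$ is invertible.

Condition (A1) is a normalization: sources without an observed effect are dropped, and sources with proportional effects are merged (Dai et al., 2026).

To interpret (A2), note that $x\mapsto Qx$ maps the kernel of $Q_{Y,Z}$ bijectively onto that of $(Q^{-1})_{V\setminus Z,V\setminus Y}$, and that $\nu(Q_{Y,Z})$ is the generic rank of $Q_{Y,Z}$. So (A2) says that each submatrix of $A_O$ has its generic rank. For rows $Z'$ and columns $Y'$ this is the *path rank* $\rho_{\mathcal G}(Z',Y')$, the largest number of vertex-disjoint directed paths from $Y'$ to $Z'$ (Dai et al., 2026, Lemma 2).

Condition (A3) says that the equations keep a unique solution after an intervention on $T$ and its children. On every graph, (A2) and (A3) hold for almost all weights.

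**Definition 1.** The *local structure* of a model is the weighted edge set

$$\{(i\to j,\,B_{j,i}) : j\in N(T),\ B_{j,i}\ne0\},$$

taken up to the names of latent vertices. For $T\in S\subseteq O$, let $\mathcal K(S)$ be the set of local structures of all regular models, on any graph, that have observed set $S$ and give $X_S$ its true distribution.

The set $\mathcal K(O)$ is what global discovery can say about the target. The set $\mathcal K(S)$ depends only on the distribution of $X_S$. Our goal is to find small sets $S$ with $\mathcal K(S)=\mathcal K(O)$, and to compute this set. **Throughout, the true model is assumed to satisfy (A1) and (A2).**

### 2.2 LiNG Models and their Global Identification

We use the classical uniqueness theorem for OICA.

**Theorem 1** (Kagan et al., 1973, Chapter 10; Eriksson and Koivunen, 2004). *Let $AE$ and $A'E'$ have the same distribution, where each of $E$ and $E'$ has independent non-Gaussian entries. Suppose that neither matrix has a zero column or two proportional columns. Then $A'$ is obtained from $A$ by permuting and rescaling columns.*

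Suppose that $L=\emptyset$. The equivalent models then arise by permuting and rescaling the rows of $Q$ to get a unit diagonal (Lacerda et al., 2008). They all inherit (A2). They also satisfy (A3), by (A2) applied to a principal submatrix. Hence $\mathcal K(O)$ is exactly the set in Theorem 3 of Dai et al. (2024). That theorem is stated without (A2), but it too needs a condition that excludes cancellation.

**Example 1.** Take the fully observed graph with edges $p\to T\to c$, $c\to u\to p$ and $c\to w\to p$. Give $w\to p$ weight $-1$ and the other edges weight $1$, which violates (A2). Then $X_p=E_u-E_w+E_p$. So $(X_p,X_T,X_c)$ is distributed as in a chain $p\to T\to c$, where $T$ has the same blanket. The chain is alone in its equivalence class. The cyclic model is equivalent to one with the edge $c\to T$, obtained by reversing a cycle. No method that sees only $T$ and its blanket can return both classes. □

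## 3 LOCAL DISCOVERY WITH LATENT VARIABLES

We first define the sets of variables to be examined. We then describe all faithful models with a given mixing matrix, and show that their local structures are generated by two small matrices and an order relation. The central step is that these three objects survive marginalization to a screen. Proofs are in Appendix B.

### 3.1 Screens

The *reach* $h(v)$ of $v\in V$ is the set of observed endpoints of directed paths from $v$ whose interior vertices are latent. Paths of length zero count, so $v\in h(v)$ if $v$ is observed.

The *latent projection* $\mathcal G^*$ is a mixed graph on $O$. For distinct $i,j$, it has $i\to j$ when $j\in h(i)$, and $i\leftrightarrow j$ when $i,j\in h(l)$ for some $l\in L$. We write $\mathrm{pa}^*$, $\mathrm{ch}^*$ and $\mathrm{sib}^*$ for parents, children and bidirected neighbors in $\mathcal G^*$. A *district* is a connected component under the bidirected edges. Distances are measured in $\mathcal G^*$, ignoring the types and directions of edges.

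Let $D:=h(T)$, and let $\mathcal D$ be the union of the districts that meet $D$. The target together with its Markov blanket is $\mathcal D\cup\mathrm{pa}^*(\mathcal D)$. Put

$$P:=D\cup\mathrm{pa}^*(D),\qquad U:=\mathcal D\cap\big(P\cup\mathrm{ch}^*(P)\cup\mathrm{sib}^*(D)\big).$$

**Definition 2.** A set $S\subseteq O$ is a *screen* for $T$ if

- **(S1)** $P\cup U\subseteq S$, and
- **(S2)** no directed walk in $\mathcal G^*$ from $P$ to $U$ has a nonempty interior that avoids $S$.

Every superset of a screen is a screen. There are two basic screens:

$$S_1:=P\cup\mathrm{ch}^*(P)\cup\mathrm{sib}^*(D),\qquad S_2:=U\cup\mathrm{pa}^*(U).$$

Both satisfy (S1), the second because $D\subseteq U$. For (S2), $S_1$ contains the first interior vertex of each walk from $P$ to $U$, and $S_2$ contains the last.

The screen $S_1$ lies within distance three of $T$. The screen $S_2$ lies within distance four, and also inside the target and its blanket. Without latent variables, $S_2$ is exactly the target and its blanket.

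**Example 2.** Let $O=\mathbb Z/d\mathbb Z$ with $d\ge5$. Add the edges $i\to i+1$, and give each pair $i,i+1$ its own latent parent. All observed variables lie on one cycle and in one district, so the blanket contains every other observed variable. Yet $S_1=\{T-1,T,T+1,T+2\}$ for every $d$. □

### 3.2 A Characterization of the Faithful Models

Here $A$ is any matrix of full row rank, with rows indexed by a set $S\ni T$ and columns $a_r$ indexed by sources.

**Definition 3.** A *completion* of $A$ is an invertible matrix $Q$ with $AQ=[\,I\mid0\,]$. Its rows are indexed by the sources. Its columns are indexed by $S\sqcup H$, and the members of $H$ are called *hidden*. It is *faithful* if $\operatorname{rank}Q_{Y,Z}=\nu(Q_{Y,Z})$ for all $Y$ and all $Z\supseteq H$.

A completion is a system of equations that have not yet been assigned to variables. To assign them, choose a bijection $\sigma$ from rows to columns with $Q_{r,\sigma(r)}\ne0$, and solve equation $r$ for variable $\sigma(r)$. We keep the notation $q_v$ and $N(v)$ for completions.

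For a set $Y$ of sources, let

$$\operatorname{cl}(Y):=\{r:a_r\in\operatorname{span}(a_s:s\in Y)\}.$$

Sets of this form are called *flats*. Given a faithful completion, put $F_v:=\operatorname{cl}(N(v))$. For hidden $l$, write $l\preceq v$ if $F_l\subseteq F_v$.

An invertible matrix $M$ whose rows and columns are indexed by the same subset of $S\sqcup H$ is *admissible* if it has two properties. Each observed row $i$ equals $e_i^\top$, and for hidden $l$ we have $M_{l,v}=0$ unless $l\preceq v$.

**Lemma 1.** *Let $Q$ be a faithful completion of $A$. Up to the names of hidden vertices, the flats $F_v$ depend only on the ranks of the submatrices of $A$. For any other completion $Q'$, the following are equivalent, allowing its hidden vertices to be renamed:*

1. *$Q'$ is faithful;*
2. *$q'_v\in\mathbb R^{F_v}$ for every $v$;*
3. *$Q'=QM$ for an admissible $M$.*

Lemma 1 is a version with weights of known facts about zero patterns. These are the uniqueness of the maximal presentation of a transversal matroid (see Bondy, 1972) and the graph transformations of Dai et al. (2026). The idea of replacing paths by matchings comes from Ingleton and Piff (1973), and Dai et al. (2026) brought it to causal discovery. The next lemma provides one faithful completion to start from. Adams et al. (2021) use sparsity in a related way for acyclic models.

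**Lemma 2.** *If $A$ has a faithful completion, then every completion with the fewest nonzero entries is faithful.*

### 3.3 Local Identification from a Screen

#### 3.3.1 The Core of a Model

Let $Q$ be a faithful completion and put $F:=F_T$. Call a set $J$ of columns *closed* if it contains every $v$ with $N(v)\cap F\neq\emptyset$, and if $l\in J$ and $l\preceq v$ imply $v\in J$. For instance, $\{v:F_v\cap F\ne\emptyset\}$ is closed.

**Definition 4.** The *core* of $Q$ on a closed set $J$ consists of

$$\Phi:=Q_{F,J},\qquad \Psi:=(Q^{-1})_{J,F},\qquad\text{and the relation }\preceq\text{ on }J.$$

It *generates* the weighted edge sets obtained as follows.

1. Choose an admissible $J\times J$ matrix $M$. Put $\Phi'=\Phi M$, $\Psi'=M^{-1}\Psi$ and $C=\operatorname{supp}\Phi'_{:,T}$.
2. Choose an injection $\sigma:C\to J$ with $\Phi'_{r,\sigma(r)}\ne0$ for all $r\in C$, and with $\det\Psi'_{\sigma(C),C}\ne0$.
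3. For $r\in C$ and $v\ne\sigma(r)$ with $\Phi'_{r,v}\ne0$, include the edge $v\to\sigma(r)$ with weight $-\Phi'_{r,v}/\Phi'_{r,\sigma(r)}$.

Step 1 redefines the latent variables near the target. Step 2 assigns the equations that contain the target to variables. Its determinant guarantees that the remaining equations can be assigned too.

**Lemma 3.** *Let $X_S=AE$, where $E$ has independent non-Gaussian entries and $A$ has no zero or proportional columns. The core of any faithful completion of $A$, on any closed set, generates exactly $\mathcal K(S)$.*

#### 3.3.2 What Survives Marginalization

The true $Q$ is a faithful completion of $A_S$, with hidden set $V\setminus S$. However, $A_S$ may have zero or proportional columns. Group its nonzero columns into classes of proportional columns, and let $\hat A$ contain one representative of each class. Then $A_S=\hat A\Pi$, where row $j$ of $\Pi$ holds the proportionality constants of class $j$ and is zero elsewhere.

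Thus $X_S=\hat A(\Pi E)$. The entries of $\Pi E$ are independent. They are non-Gaussian by Cramér's theorem that independent summands of a Gaussian variable are Gaussian. So $\hat A$ is the matrix that OICA identifies.

**Lemma 4.** *Let $\hat V$ be obtained from $V$ by removing the vertices $v\notin S$ with $\Pi q_v=0$. Then $\hat Q:=\Pi Q_{:,\hat V}$ is a faithful completion of $\hat A$, and $\hat Q^{-1}\Pi=(Q^{-1})_{\hat V,:}$. The flat of $v$ in $\hat Q$ consists of the classes contained in $F_v^S$, the closure of $N(v)$ with respect to $A_S$.*

Marginalization can enlarge flats and create new relations $l\preceq v$. A screen prevents this where it would affect the target.

**Lemma 5.** *Let $S$ be a screen, and put $J:=\{v\in V:h(v)\cap D\ne\emptyset\}$. Then $J$ is closed both for the completion $Q$ of $A_O$ and for the completion $\hat Q$ of $\hat A$. It has the same hidden vertices in both, and the two cores on $J$ are equal.*

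#### 3.3.3 The Local OICA-LiNG Algorithm

> **Algorithm 1: Local OICA-LiNG**
>
> **Input:** a target $T$, a screen $S$, and the distribution of $X_S$.
>
> 1. By OICA, obtain a mixing matrix of $X_S$ without zero or proportional columns.
> 2. Find a completion of it with the fewest nonzero entries.
> 3. Compute its flats $F_v$, and put $J=\{v:F_v\cap F_T\neq\emptyset\}$.
> 4. Return the edge sets generated by the core on $J$.

With latent variables the output can be infinite, and the core is a finite description of it.

**Theorem 2** (Correctness of Local OICA-LiNG). *Consider a LiNG model with arbitrary cycles and latent variables that satisfies (A1) and (A2). For every target $T$ and every screen $S$, Algorithm 1 returns $\mathcal K(S)$, and*

$$\mathcal K(S)=\mathcal K(O).$$

*In particular, this holds whenever $S$ contains*

- *(a) the target and its Markov blanket, or*
- *(b) all observed vertices within distance three of the target.*

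Part (a) with $L=\emptyset$ is the identification result of Dai et al. (2024). If each vertex of $\mathcal G^*$ has at most $\Delta$ neighbors, the ball in part (b) has at most

$$1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\le\Delta^3+1$$

members. In Example 2, four variables carry all the information about the local structure that the $d$ variables carry. Appendix A explains how to proceed when no screen is given.

The next result shows that the restriction to regular models loses no equivalent graph. Dai et al. (2026, Lemma 3) characterize distributional equivalence of irreducible graphs $\mathcal G,\mathcal G'$ by the existence of a bijection $\pi$ between their vertex sets with

$$\rho_{\mathcal G}(Z,Y)=\rho_{\mathcal G'}(Z,\pi(Y))\qquad\text{for all }Z\subseteq O,\ Y\subseteq V.\tag{1}$$

**Corollary 1.** *For almost all weights on $\mathcal G$ and every screen, the output of Algorithm 1 with the weights erased is exactly the set of unweighted local structures of the graphs $\mathcal G'$ that satisfy (1).*

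### 3.4 Optimality of the Radius

**Proposition 1.** *There are two regular acyclic models, each with one latent variable, that have the same ball of radius two around $T$ and the same distribution on it, but different sets $\mathcal K(O)$. The sets still differ when the weights are erased.*

The first model has the edges $T\to c\leftarrow p$, $c\leftarrow l\to y$ and $p\to w\to y$, with $l$ latent. Observing $w$, which is at distance three, shows that the effect of $p$ on $y$ does not pass through $l$. Without $w$, the effect of $p$ on $c$ could pass entirely through $l$. The ball of radius two satisfies (S1) here, so (S2) cannot be dropped.

## 4 ISA-BASED VARIANT

Dai et al. (2024) avoid OICA by using independent subspace analysis (ISA). An *ISA solution* of $X_S$ is an invertible matrix $W$ such that $WX_S$ splits into independent blocks, none of which can be split further by an invertible linear map. Their way of isolating the equations of $T$ and its children (their Lemmas 1 and 2) also yields the core when the latent variables are elsewhere.

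**Proposition 2.** *Suppose that the children of $T$ are observed, and that neither $T$ nor its children have a latent parent. Let $W$ be an ISA solution of $X_P$, and put $C=\operatorname{supp}W_{:,T}$. Then the matrices $\Phi=W_{C,:}$ and $\Psi=(W^{-1})_{:,C}$, with $M=I$, generate $\mathcal K(O)$.*

So OICA is needed only when $T$ has a latent parent, child or spouse.

## 5 CONCLUSION

We have shown that local and global discovery agree in LiNG models with arbitrary cycles and latent variables. The variables needed lie within distance three of the target, however far its Markov blanket extends, and three is the smallest such distance.

We give no finite-sample or running-time guarantee. A small screen may receive many sources, and a direct search for the sparsest completion is exponential in their number. It also remains open how to find a small screen efficiently, and whether the statement with weights holds when (A3) is dropped.

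---

# Supplementary Materials

## A DISCOVERY WITHOUT A GIVEN SCREEN

Dai et al. (2024) obtain the blanket from the inverse covariance matrix. The same approach produces a screen here.

**Proposition 3.** *Suppose that the sources have finite variances. For almost all weights and variances, the support of row $T$ of $\operatorname{cov}(X_O)^{-1}$ is a screen.*

*Proof.* Distinct vertices $u,u'$ are adjacent in the moral graph of $\mathcal G$ exactly when $N(u)\cap N(u')\ne\emptyset$. If $h(u)\cap h(u')\ne\emptyset$, following the two directed paths toward a common endpoint gives a walk from $u$ to $u'$ in the moral graph with latent interior.

Let $v\in\mathcal D\cup\mathrm{pa}^*(\mathcal D)$ with $v\ne T$. There is a sequence $T,l_1,\dots,l_k,v$, with all $l_j$ latent, in which consecutive reaches intersect. Hence $O\setminus\{T,v\}$ does not separate $T$ from $v$ in the moral graph. By (A1), every vertex is an ancestor of $O$. So $T$ and $v$ are d-connected given $O\setminus\{T,v\}$.

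In a linear model with independent errors, cyclic or not, a partial correlation vanishes for all parameters only if the corresponding d-separation holds (Spirtes, 1995). Entry $(T,v)$ of the inverse covariance matrix is therefore a nonzero rational function of the parameters. So for almost all parameters the support contains $\mathcal D\cup\mathrm{pa}^*(\mathcal D)\supseteq S_2$. ∎

If a degree bound $\Delta$ is known, marginals of bounded dimension suffice without any other knowledge of the graph. Put $k=\Delta^3+1$. Search for a set $S\ni T$ of size at most $k$ such that $\mathcal K(S\cup S')=\mathcal K(S)$ for every $S'\subseteq O$ of size at most $k$. By Theorem 2, the ball of radius three passes this test. Any set that passes satisfies $\mathcal K(S)=\mathcal K(O)$, as one sees by taking $S'$ to be that ball.

## B PROOFS OF MAIN RESULTS

### B.1 Two Auxiliary Lemmas

We use König's theorem: $\nu(M)$ is the least number of rows and columns that together cover the nonzero entries of $M$. We also use the inequality $\operatorname{rank}M\le\nu(M)$.

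**Lemma 6.** *A completion $Q$ is faithful if and only if the following holds. Whenever $Z\supseteq H$ and a row vector $y$ satisfies $yQ_{:,Z}=0$, the nonzero columns of $Q_{\operatorname{supp}y,\,Z}$ are linearly independent.*

*Proof.* Let $Q$ be faithful, and put $Y=\operatorname{supp}y$. Each row of $Q_{Y,Z}$ is a combination of the others. Deleting one row therefore preserves the rank, and by faithfulness it preserves $\nu$. A minimum cover then contains no row, since deleting such a row would lower $\nu$. So it consists of the nonzero columns, and their number is $\nu(Q_{Y,Z})=\operatorname{rank}Q_{Y,Z}$.

Conversely, fix $Y$ and $Z\supseteq H$. Choose a left null vector of $Q_{Y,Z}$ whose support $Y_1$ contains the supports of all the others. The matrices $Q_{Y,Z}$ and $Q_{Y_1,Z}$ have left kernels of equal dimension, so

$$\operatorname{rank}Q_{Y,Z}=|Y\setminus Y_1|+\operatorname{rank}Q_{Y_1,Z}.$$

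By hypothesis, the last term counts the nonzero columns of $Q_{Y_1,Z}$. These columns and the rows $Y\setminus Y_1$ form a cover. Hence $\nu(Q_{Y,Z})\le\operatorname{rank}Q_{Y,Z}$. ∎

**Lemma 7.** *Let $Q$ be a faithful completion, and let $x$ have at most one nonzero observed coordinate. Then $F_v\subseteq\operatorname{cl}(\operatorname{supp}Qx)$ for every $v\in\operatorname{supp}x$.*

*Proof.* Put $G=\operatorname{cl}(\operatorname{supp}Qx)$ and $Z=H\cup\operatorname{supp}x$. Since $G$ is a flat, some vector $w$ is orthogonal to $a_r$ exactly when $r\in G$. The support $Y$ of $y=w^\top A$ is the complement of $G$.

For hidden $l$ we have $yq_l=0$. If $x_i\ne0$ for an observed $i$, then $x_ie_i=AQx$ lies in the span of the columns in $G$, so $yq_i=w^\top e_i=0$. Thus $yQ_{:,Z}=0$, and by Lemma 6 the nonzero columns of $Q_{Y,Z}$ are independent. Since $Q_{Y,Z}x_Z=0$, each $q_v$ with $x_v\ne0$ vanishes on $Y$. So $N(v)\subseteq G$, and hence $F_v\subseteq G$. ∎

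The hidden columns of $Q$ form a basis of $\ker A$. The solutions of $Az=e_i$ form the set $q_i+\ker A$. Lemma 7 therefore gives, for every flat $G$ and every observed $i$,

$$\ker A\cap\mathbb R^G=\operatorname{span}(q_l:l\in H,\ F_l\subseteq G),\tag{2}$$

$$e_i\in\operatorname{span}(a_r:r\in G)\iff F_i\subseteq G.\tag{3}$$

### B.2 Proof of Lemma 1

The collection of all flats is determined by the ranks of submatrices of $A$. The left side of (3) says that deleting row $i$ lowers the rank of $A_{:,G}$. Hence these ranks determine $F_i$. By (2),

$$|\{l\in H:F_l\subseteq G\}|=|G|-\operatorname{rank}A_{:,G}.$$

Induction over flats, ordered by inclusion, then determines how many hidden $l$ have $F_l=G$. This proves the first assertion, and also that statement 1 implies statement 2.

Assume statement 2. The vectors $q'_v-q_v$ for observed $v$, and $q'_v$ for hidden $v$, lie in $\ker A\cap\mathbb R^{F_v}$. By (2), they are combinations of the $q_l$ with $l\preceq v$. So $M=Q^{-1}Q'$ is admissible, which is statement 3.

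Assume statement 3. Then $q'_v\in\mathbb R^{F_v}$ for all $v$. For $Z\supseteq H$, the matrices $Q_{:,Z}$ and $Q'_{:,Z}$ have the same column space. Let $yQ'_{:,Z}=0$, so that also $yQ_{:,Z}=0$, and put $Y=\operatorname{supp}y$.

Since $y$ annihilates $\ker A$, it has the form $w^\top A$. So the complement of $Y$ is a flat. If $q_v$ vanishes on $Y$, then $F_v$ avoids $Y$, and $q'_v$ vanishes on $Y$ too. Thus $Q'_{Y,Z}$ has no more nonzero columns than $Q_{Y,Z}$, and it has the same rank. The nonzero columns of $Q_{Y,Z}$ are independent by Lemma 6, so those of $Q'_{Y,Z}$ are as well. By Lemma 6 again, $Q'$ is faithful. ∎

### B.3 Proof of Lemma 2

Let $Q$ be faithful, and put $k_v=\operatorname{rank}A_{:,F_v}$. Any completion can be written as $Q'=QM$, where each observed row $i$ of $M$ is $e_i^\top$ and $M_{H,H}$ is invertible. Rename the hidden columns of $Q'$ so that $M$ has a nonzero diagonal. Lemma 7, applied to each column of $M$, gives $F_v\subseteq\operatorname{cl}(\operatorname{supp}q'_v)$.

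It follows that $q'_i$ has at least $k_i$ nonzero entries for observed $i$. For hidden $l$, the vector $q'_l$ is a linear dependence among columns of $A$, so it has at least $k_l+1$ nonzero entries. In both cases, equality forces $\operatorname{cl}(\operatorname{supp}q'_v)=F_v$. By Lemma 1, a completion that attains all these bounds is faithful.

It remains to show that some completion attains them. Replace each observed column $q_i$ by a solution of $Az=e_i$ supported on $k_i$ independent columns in $F_i$. Then treat the hidden columns one at a time. The space $\ker A\cap\mathbb R^{F_l}$ contains $q_l$ and is spanned by vectors with at most $k_l+1$ nonzero entries. One of these vectors lies outside the span of the other current hidden columns, and we replace $q_l$ by it. The hidden columns remain a basis of $\ker A$, so the result is a completion. ∎

### B.4 Proof of Lemma 3

Let $Q$ be the given completion. Take a model with observed set $S$ that satisfies (A1) and (A2) and has the given distribution. By Theorem 1, reordering and rescaling its equations gives a faithful completion $Q'$ of $A$. Its assignment of equations to variables becomes a bijection $\sigma$ with $Q'_{r,\sigma(r)}\ne0$. Conversely, each such pair $(Q',\sigma)$ defines such a model, with variables $Q'^{-1}E$. In that model, $v\to\sigma(r)$ has weight $-Q'_{r,v}/Q'_{r,\sigma(r)}$.

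By Lemma 1, the possible $Q'$ are the matrices $QM$ with $M$ admissible. Since $J$ is closed, $Q_{F,J^c}=0$ and $M_{J,J^c}=0$. So $M_{J,J}$ is admissible, and

$$Q'_{F,J}=\Phi M_{J,J},\qquad Q'_{F,J^c}=0,\qquad (Q'^{-1})_{J,F}=M_{J,J}^{-1}\Psi.$$

Every admissible $J\times J$ matrix arises in this way, because it can be extended by an identity block.

Put $C=\operatorname{supp}q'_T\subseteq F$. The target and its children form the set $\sigma(C)\subseteq J$. So the local structure is the edge set in step 3 of Definition 4. Condition (A3) says that $Q'_{C^c,\sigma(C)^c}$ is invertible. By Jacobi's identity for complementary minors, this is equivalent to $\det(Q'^{-1})_{\sigma(C),C}\ne0$. Hence every member of $\mathcal K(S)$ is generated.

Conversely, let $M$ and $\sigma:C\to J$ be as in Definition 4. Extend $M$ by an identity block and put $Q'=QM$. By Jacobi's identity, $Q'_{C^c,\sigma(C)^c}$ is invertible. A nonzero term of its determinant extends $\sigma$ to a bijection with $Q'_{r,\sigma(r)}\ne0$ for all $r$. The resulting model is regular, and its local structure is the generated edge set. ∎

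### B.5 Proof of Lemma 4

Here flats refer to $A_S$. Let $R_0$ index the zero columns, let $R_1,\dots,R_k$ be the classes, and put $H_0=V\setminus\hat V$.

**Completion.** Each $R_0\cup R_j$ is a flat, and

$$\ker\Pi=\sum_{j=1}^k\big(\ker A_S\cap\mathbb R^{R_0\cup R_j}\big).$$

By (2), each summand is spanned by hidden columns of $Q$. Therefore

$$\ker\Pi=\operatorname{span}(q_v:v\in H_0).\tag{4}$$

Since $\Pi$ is surjective and $Q$ is invertible, (4) shows that $\hat Q$ is square and invertible. Also, $\hat A\hat Q=A_SQ_{:,\hat V}=[\,I\mid0\,]$. Finally, $\Pi=\Pi QQ^{-1}=\hat Q\,(Q^{-1})_{\hat V,:}$, which is the stated identity.

**Faithfulness.** Let $\hat Z$ contain the hidden columns of $\hat Q$, and let $\hat y\hat Q_{:,\hat Z}=0$. Put $\hat Y=\operatorname{supp}\hat y$, $y=\hat y\Pi$ and $Z=\hat Z\cup H_0$. Then $yQ_{:,Z}=0$, and $Y=\operatorname{supp}y$ is the union of the classes in $\hat Y$. By Lemma 6, the nonzero columns of $Q_{Y,Z}$ are independent.

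Suppose that $\hat Qx$ vanishes on $\hat Y$ for some $x\in\mathbb R^{\hat Z}$. Let $z$ agree with $Qx$ on $Y$ and vanish elsewhere. Then $\Pi z=0$, so (4) gives $z=Qx'$ with $x'\in\mathbb R^{H_0}$. Thus $Q(x-x')$ vanishes on $Y$.

The vectors $x$ and $x'$ have disjoint supports. So each $q_v$ with $x_v\ne0$ vanishes on $Y$, and then $\hat q_v$ vanishes on $\hat Y$. Hence the nonzero columns of $\hat Q_{\hat Y,\hat Z}$ are independent. By Lemma 6, $\hat Q$ is faithful.

**Flats.** Fix $v\in\hat V$. Let $z$ carry the entries of $\hat q_v$ on the class representatives and vanish elsewhere. Every class in $\operatorname{supp}\hat q_v$ meets $N(v)$, so $\operatorname{cl}(\operatorname{supp}z)\subseteq F_v^S$. On the other hand, $\Pi z=\Pi q_v$, so (4) gives $z=Q(e_v+x')$ with $x'\in\mathbb R^{H_0}$. Lemma 7 now gives the reverse inclusion. The flat of $v$ in $\hat Q$ is the set of classes in $\operatorname{cl}(\operatorname{supp}z)$, which completes the proof. ∎

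### B.6 Proof of Lemma 5

Here $F_v$ and $\preceq$ refer to $A_O$, and $F=F_T$. A linear relation among columns of $A_O$ also holds in $A_S$, so $F_v\subseteq F_v^S$. Note that $J\cap O=P\subseteq S$.

**Step 1: eliminating the latent variables.** By (A2), every principal submatrix of $Q$ whose index set contains $L$ is invertible. Define

$$\tilde Q:=Q_{O,O}-Q_{O,L}Q_{L,L}^{-1}Q_{L,O},\qquad \Gamma:=[\,I\mid-Q_{O,L}Q_{L,L}^{-1}\,].$$

Every principal submatrix of $\tilde Q$ is then invertible, since it is a Schur complement in such a submatrix of $Q$. We have $\Gamma Q=[\,\tilde Q\mid0\,]$. Hence $\Gamma=\tilde QA_O$ and $\ker\Gamma=\ker A_O$.

Let $s(r)$ be the support of column $r$ of $\Gamma$. It is nonempty by (A1). For observed $r$ we have $s(r)=\{r\}$.

For latent $r$ we claim that $s(r)=h(r)$. By Cramer's rule, $\Gamma_{j,r}\ne0$ exactly when $Q_{(L\setminus\{r\})\cup\{j\},\,L}$ is invertible. By (A2), this holds exactly when the nonzero entries of that matrix contain a perfect matching. Given such a matching, start at column $r$ and repeatedly pass to the vertex whose row is matched to the current column. This traces a directed path through $L$ that ends at $j$. Conversely, such a path gives a matching, with the diagonal entries used for the latent vertices off the path. This proves the claim.

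Three consequences follow. Each $s(r)$ lies in a single district. If $s(r)$ meets $D$, then $r\in J$. Finally, $s(r)\subseteq h(v)$ whenever $r\in N(v)$, so that

$$z\in\mathbb R^{N(v)}\ \Longrightarrow\ \operatorname{supp}\Gamma z\subseteq h(v).\tag{5}$$

In particular, column $i$ of $\tilde Q$, which is $\Gamma q_i$, is supported in $h(i)$. So the nonzero off-diagonal entries of $\tilde Q$ correspond to directed edges of $\mathcal G^*$.

**Step 2: lifting linear relations from $S$ to $O$.** Put

$$R:=\bigcup_{v\in J}N(v),\qquad R^\circ:=\{r\in R:s(r)\subseteq\mathcal D\}.$$

Let $z^\circ$ denote $z$ with its entries outside $R^\circ$ set to zero. We prove two implications:

$$A_Sz=0\ \Longrightarrow\ (\Gamma z)_D=0,\tag{6}$$

$$A_Sz=0\ \text{ and }\ z\in\mathbb R^R\ \Longrightarrow\ A_Oz^\circ=0.\tag{7}$$

Put $x=A_Oz$ and $u=\Gamma z=\tilde Qx$. The vector $x$ is supported in $\bar S:=O\setminus S$. The rows $D$ of $\tilde Q$ are supported in $P\subseteq S$, which gives (6).

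Now let $z\in\mathbb R^R$. By (5),

$$\operatorname{supp}u\subseteq\bigcup_{v\in J}h(v)\subseteq P\cup\mathrm{ch}^*(P)\cup\mathrm{sib}^*(D).\tag{8}$$

Both $P$ and $\mathrm{sib}^*(D)\subseteq U$ lie in $S$, so $u_{\bar S}$ is supported in $\mathrm{ch}^*(P)$.

We have $x_{\bar S}=(\tilde Q_{\bar S,\bar S})^{-1}u_{\bar S}$, and the inverse of a matrix is a polynomial in that matrix. Hence, if $x_w\ne0$, there is a directed walk in $\mathcal G^*$ from $P$ to $w$ whose vertices after the first all lie in $\bar S$. By (S2), such a vertex $w$ has no child in $U$. Since $U\subseteq S$, it follows that $u_U=\tilde Q_{U,\bar S}\,x_{\bar S}=0$.

By (8) and the definition of $U$, the vector $u$ then vanishes on all of $\mathcal D$. Each $s(r)$ is either contained in $\mathcal D$ or disjoint from it. So $\Gamma z^\circ$ agrees with $u$ on $\mathcal D$ and vanishes elsewhere. Thus $\Gamma z^\circ=0$, which proves (7).

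By (7) and (A1), the columns of $A_S$ indexed by $R^\circ$ are nonzero and lie in distinct classes.

**Step 3: the flat of the target is preserved.** If $r\in F$, then $\Gamma e_r=\Gamma z$ for some $z\in\mathbb R^{N(T)}$. By (5), $\emptyset\ne s(r)\subseteq D$. So $r\in J$, and since $r\in N(r)$ we get $F\subseteq R^\circ$. If also $r\in N(v)$, then $s(r)\subseteq h(v)\cap D$. Hence

$$N(v)\cap F\ne\emptyset\ \Longrightarrow\ v\in J.\tag{9}$$

Now let $r\in F_T^S$ with $A_Se_r\ne0$. Write $A_Se_r=A_Sz$ with $z\in\mathbb R^{N(T)}$. The vector $\Gamma z$ is nonzero, and by (5) it is supported in $D$. Applying (6) to $e_r-z$ shows that $s(r)$ meets $D$. So $r\in J$ and $r\in R^\circ$. Since $N(T)\subseteq F\subseteq R^\circ$, implication (7) gives $A_Oe_r=A_Oz$, that is, $r\in F$.

Thus $F_T^S$ consists of $F$ and the zero columns of $A_S$. A flat contains every class that it meets, and the members of $F$ lie in distinct classes. So each $r\in F$ forms a class by itself, which we identify with $r$. By Lemma 4, the flat of $T$ in $\hat Q$ is $F$.

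**Step 4: the order relation is preserved.** Let $l\in J$ be latent. Its reach lies in one district and meets $D$, so $N(l)\subseteq R^\circ$. By the last sentence of Step 2, $\Pi q_l\ne0$. Therefore $J\subseteq\hat V$, and the hidden vertices of $J$ are $J\cap L$ in both completions.

Suppose that $F_l^S\subseteq F_v^S$ for some $v\in V$. For each $r\in N(l)$, choose $z_r\in\mathbb R^{N(v)}$ with $A_Se_r=A_Sz_r$. Taking $r=l$ and using (6) gives $(\Gamma z_l)_D=\Gamma_{D,l}$. This is nonzero, because $s(l)=h(l)$ meets $D$. By (5), $v\in J$.

Each vector $e_r-z_r$ now lies in $\mathbb R^R$, so (7) gives $A_Oe_r=A_Oz_r^\circ$. Hence $N(l)\subseteq F_v$, that is, $l\preceq v$. Conversely, $l\preceq v$ gives $N(l)\subseteq F_v\subseteq F_v^S$. For latent $l\in J$ and all $v\in V$, we have shown

$$F_l^S\subseteq F_v^S\iff l\preceq v,\qquad\text{and either one implies }v\in J.\tag{10}$$

**Step 5: the cores agree.** For $r\in F$, row $r$ and column $r$ of $\Pi$ are unit vectors, by Step 3. Lemma 4 therefore gives

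$$\hat Q_{F,:}=Q_{F,\hat V},\qquad(\hat Q^{-1})_{:,F}=(Q^{-1})_{\hat V,F}.$$

By Lemma 4, the order relation of $\hat Q$ is inclusion of the flats $F_v^S$. So (9) and (10) show that $J$ is closed for both completions and carries the same relation in both. The last display shows that $\Phi$ and $\Psi$ agree. ∎

### B.7 Proof of Theorem 2

By Theorem 1, line 1 of Algorithm 1 yields $\hat A$ up to the order and scale of its columns. By Lemma 4, this matrix has a faithful completion, since reordering and rescaling rows preserves faithfulness. By Lemma 2, the completion found in line 2 is faithful. The set in line 3 is closed, so by Lemma 3 the output is $\mathcal K(S)$.

Now take $J$ from Lemma 5. By Lemma 3, the core of $\hat Q$ on $J$ generates $\mathcal K(S)$, and the core of $Q$ on $J$ generates $\mathcal K(O)$. The two cores are equal by Lemma 5. Hence $\mathcal K(S)=\mathcal K(O)$.

The set in (a) contains $S_2$, and the set in (b) contains $S_1$. So both are screens. ∎

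### B.8 Proof of Corollary 1

Almost all weights on $\mathcal G$ satisfy (A2). They then give the same ranks as the true model, so they satisfy (A1). By Theorem 1 and (A2), the graph of every regular model with the same distribution satisfies (1).

For the converse, fix one of the finitely many graphs $\mathcal G'$ that satisfy (1). By Theorem 2, it suffices to show that, for almost all weights on $\mathcal G$, some regular model on $\mathcal G'$ has the same distribution.

Let $\mathcal Q$ be the linear space of matrices supported on the diagonal and the edges of $\mathcal G$. Define $\mathcal Q'$ likewise for $\mathcal G'$, with its rows relabeled through $\pi$. Generic members of these spaces are faithful completions, and by (1) their mixing matrices have the same submatrix ranks. By Lemma 1, after renaming latent vertices they have the same flats $F_v$. They therefore have the same set $\mathcal M$ of admissible matrices.

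Let $\mathcal F$ be the space of matrices whose column $v$ lies in $\mathbb R^{F_v}$ for every $v$. Consider the map

$$\mathcal Q\times\mathcal M\to\mathcal F,\qquad(Q,M)\mapsto QM.$$

At $(Q,I)$, with $Q$ generic, its differential acts separately on the columns. By (2), its image in column $v$ is

$$\mathbb R^{N(v)}+\operatorname{span}(q_l:l\preceq v)=\mathbb R^{N(v)}+(\ker A_O\cap\mathbb R^{F_v})=\mathbb R^{F_v}.$$

The last equality holds because the columns of $A_O$ in $N(v)$ span those in $F_v$. So the differential is surjective, and the complexified map has Zariski-dense image. The same holds for $\mathcal Q'$.

Let $f$ be the product of all minors that do not vanish identically on $\mathcal Q'$. By Chevalley's theorem, the complex matrices $Q'M'$ with $f(Q')\ne0$ and $M'$ admissible include a nonempty Zariski-open subset $\Omega$ of $\mathcal F_{\mathbb C}$. By density, there is a complex admissible $M_0$ such that $QM_0\in\Omega$ for some $Q\in\mathcal Q_{\mathbb C}$. This then holds for almost all real $Q\in\mathcal Q$.

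For such an invertible $Q$, with mixing matrix $A_O$, write $QM_0=Q'M'$. Then $A_OQ'=[\,I\mid0\,]$ and $f(Q')\ne0$. The equation is a real linear system for $Q'\in\mathcal Q'$, and $f$ does not vanish on all its complex solutions. So it has a real solution with $f\ne0$.

That solution has exactly the support prescribed by $\mathcal G'$, is invertible, and satisfies (A2) and (A3). It thus defines the required regular model. The existence of such a solution is unaffected by rescaling the rows of $Q$. Hence it holds for almost all $Q$ with unit diagonal. ∎

### B.9 Proof of Proposition 1

Let $O=\{T,c,p,y,w\}$ and $L=\{l\}$. The first model has generic weights on the edges

$$T\to c,\quad p\to c,\quad l\to c,\quad l\to y,\quad p\to w,\quad w\to y.$$

The second model has the same sources. It replaces $p\to w$ by $p\to y$, with weight $B_{y,w}B_{w,p}$. Its weights are again generic, so both models satisfy (A2) and (A3).

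In both models, the matrix $\Gamma$ of Section B.6 consists of the five unit vectors and one vector with support $\{c,y\}$. So (A1) holds. In both, the ball of radius two is $\{T,c,p,y\}$, and these four variables are the same functions of the sources.

Flats can be computed from $\Gamma$, since $\ker\Gamma=\ker A_O$. In the first model, $F_v=N(v)$ for every $v$, and $F_l=\{l,c,y\}$ is contained in no other $F_v$. So an admissible matrix only rescales $l$. The graph is acyclic, so the equations can be assigned to variables in only one way. By Theorem 1 and Lemma 1, every member of $\mathcal K(O)$ contains the edge $p\to c$.

In the second model, $F_p=\{p,c,y,l\}$, so $l\preceq p$. Add to $q_p$ the multiple of $q_l$ that cancels its entry in row $c$. By Lemma 1, the result is a faithful completion. It has a unit diagonal and an acyclic graph, so it defines a regular model with the same observed distribution. Its local structure does not contain $p\to c$. ∎

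### B.10 Proof of Proposition 2

By hypothesis, no latent vertex has a reach that meets $D$. So $U=D$, the set $P=S_2$ is a screen, and the closed set of Lemma 5 is $J=P$. By Step 3 of Section B.6, $F=D=N(T)$. Since $J$ has no hidden vertex, the only admissible matrix on it is $I$.

Split the rows of $W$ into blocks $W_b$. By the Darmois–Skitovitch theorem, two independent linear forms in $E$ share no non-Gaussian source. So each column of $WA_P$ is supported in a single block.

Fix $r\in F$. Row $r$ of $Q$ is supported in $P$, so $Q_{r,P}A_P=e_r^\top$. Write $Q_{r,P}=\sum_b\lambda_bW_b$ with row vectors $\lambda_b$. The vectors $\lambda_bW_bA_P$ have disjoint supports, and each $W_bA_P$ has full row rank. So exactly one $\lambda_b$ is nonzero, say for $b=b(r)$.

The span of the linear forms in this block is the direct sum of the span of $E_r$ and a space of forms that do not involve $E_r$. The block cannot be split, so it has a single row. That row is $c_rQ_{r,P}$ for some $c_r\ne0$.

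It follows that $WA_Pe_r=c_re_{b(r)}$, so column $b(r)$ of $W^{-1}$ is $A_Pe_r/c_r$. Moreover,

$$We_T=WA_Pq_T=\sum_{r\in F}Q_{r,T}\,c_r\,e_{b(r)}.$$

Hence $C=\{b(r):r\in F\}$. So $W_{C,:}$ and $(W^{-1})_{:,C}$ are the matrices of the true core, up to relabeling and rescaling the sources. These operations do not change the generated edge sets, and Lemma 3 completes the proof. ∎
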